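\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{url}

\newcommand{\mbx}{\mathbf{x}}
\newcommand{\mby}{\mathbf{y}}
\newcommand{\mbz}{\mathbf{z}}
\newcommand{\mbe}{\mathbf{e}}
\newcommand{\mbg}{\mathbf{g}}
\newcommand{\mbA}{\mathbf{A}}
\newcommand{\mbH}{\mathbf{H}}
\newcommand{\mbI}{\mathbf{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\supp}{\mathtt{supp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Missed Energy Halves: A Short Convergence Proof for\\ Distributed Hard Thresholding Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed hard thresholding pursuit learns an $s$-sparse signal over a network whose nodes share only their estimates. Zaki, Mitra, Rasmussen and Chatterjee proved that, for a restricted isometry constant $\delta_{3s}<1/3$ and small noise, every node finds the true support within $cs$ iterations, where $c>1$ depends on the isometry constants. We give a short, self-contained proof. The signal energy missed by the worst node is at least halved in each iteration. This energy is a subset sum of $s$ fixed numbers, so it is zero after $s$ iterations. The argument needs no partition of the signal into bands and no schedule of iterations. It also gives a stronger theorem: $c$ becomes $1$, which is optimal, more noise is allowed, and the error bound is at least four times smaller.
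\end{abstract}

\section{Introduction}
In many sensing and learning tasks, the measurements of one sparse signal $\mbx\in\mathbb{R}^N$ are spread over a network. Each of $L$ nodes holds a matrix $\mbA_l\in\mathbb{R}^{M_l\times N}$ and a vector
\begin{equation}
\mby_l=\mbA_l\mbx+\mbe_l,
\end{equation}
where $\mbe_l$ is noise. Node $l$ gives weight $h_{lr}$ to what it receives from node $r$, and these weights form the network matrix $\mbH$. In distributed hard thresholding pursuit (DHTP), which originates in \cite{CMKT}, a node runs one iteration of hard thresholding pursuit (HTP) \cite{Foucart}, averages the result with those of its neighbors, and prunes the average.

The convergence theory of DHTP is due to Zaki, Mitra, Rasmussen and Chatterjee \cite{ZMRC}. Their main result \cite[Theorem 2]{ZMRC} assumes that $\mbx$ has $s$ nonzero entries, that $\delta_{3s}<1/3$, and that $\epsilon=\max_l\|\mbe_l\|$ is at most $\gamma$ times the smallest nonzero magnitude in $\mbx$. It concludes that, after $cs$ iterations, every node has the true support and an error of at most $4\epsilon/\sqrt{1-\delta_{3s}}$. The constants $c$ and $\gamma$ are recalled in Appendix~\ref{app:constants}. The difficult point is that the number of iterations does not depend on the dynamic range of $\mbx$, which geometric decay of the error does not give by itself. The purpose of this article is a simpler proof of that theorem.

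\subsection{Literature survey}
Iteration counts linear in $s$ were obtained for CoSaMP by Needell and Tropp \cite{NT}, for subspace pursuit by Dai and Milenkovic \cite{DM}, and for HTP by Bouchot, Foucart and Hitczenko \cite{BFH}. These proofs divide the support into bands of comparable magnitude, bound the time needed to capture each band, and add up the times. Satpathi and Chakraborty \cite{SC} sharpened the counts for CoSaMP and subspace pursuit by a reduction to \cite{BFH}. The proof in \cite{ZMRC}, the only one for DHTP that we know, also ends with such a reduction. Later work includes support recovery by HTP under a restricted condition number \cite{SLicml}, and error recurrences for other diffusion algorithms \cite{MC}.

We reuse several known ideas. Lemma~\ref{lem:select} and the least squares estimate \eqref{eq:ls} come from Foucart's analysis of HTP \cite{Foucart}. Recurrences for the missed part of the signal appear in \cite{DM,SC} and in \cite[Corollary 2]{ZMRC}. Comparing a pruned vector with the restriction to the true support is familiar from CoSaMP \cite{SXL,SC}. Finally, it is known that a sequence of positive subset sums of $s$ nonnegative numbers, each at most half of its predecessor, has at most $s$ terms. Such sequences are studied in connection with the discrete Newton method \cite{GGJ,HM}, and our induction is essentially the prefix-sum solution of an olympiad problem \cite{USAMO}. We have not seen this fact used to count the iterations of a pursuit algorithm. Everything that we use is proved below.

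\subsection{Contributions}
\begin{enumerate}
\item We show that DHTP halves the missed energy under the full range of conditions in \cite[Theorem 2]{ZMRC}. A two-case induction then replaces the whole band analysis. The complete convergence proof consists of Sections~\ref{sec:lemmas} and~\ref{sec:main}.
\item The proof yields convergence in $s$ iterations. This count is attained for arbitrarily small $\delta_{3s}$.
\item The remaining results of \cite{ZMRC} (Theorems 1 and 3 and Corollary 1) follow in a few lines each, with no loss in the constants.
\end{enumerate}

\subsection{Notation}
Let $\T$ be the support of $\mbx$, and let $x_1^*\ge x_2^*\ge\cdots$ be the sorted magnitudes of its entries. The vector $\mbz_{\cS}$ agrees with $\mbz$ on $\cS$ and is zero on the complement $\cS^c$. The matrix $\mbA_{l,\cS}$ keeps the columns of $\mbA_l$ in $\cS$, and $\dag$ marks a pseudo-inverse. The set $\supp(\mbz,s)$ indexes $s$ entries of $\mbz$ of largest magnitude, with ties broken arbitrarily. Norms are Euclidean for vectors and spectral for matrices. The noise level and the restricted isometry constants of the network are
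\[
\epsilon=\max_l\|\mbe_l\|,\qquad
\delta_n=\max_l\,\max_{|\cU|\le n}\|\mbI-\mbA_{l,\cU}^{\top}\mbA_{l,\cU}\|.
\]
The gradient step at node $l$ is written $\mbg_l(\mbz)=\mbz+\mbA_l^{\top}(\mby_l-\mbA_l\mbz)$.

\section{DHTP Algorithm and Theoretical Analysis}

\begin{algorithm}[ht]
\caption{DHTP, as run by node $l$}\label{algo:DHTP}
Start from $\hat{\mbx}_{l,0}=\mathbf{0}$. For $k=1,2,\ldots$:
\begin{algorithmic}[1]
\State $\tilde{\T}_{l,k}\gets\supp(\mbg_l(\hat{\mbx}_{l,k-1}),s)$ \hfill (select)
\State $\tilde{\mbx}_{l,k}\gets\mbA_{l,\tilde{\T}_{l,k}}^{\dag}\mby_l$ on $\tilde{\T}_{l,k}$, and zero elsewhere \hfill (least squares)
\State $\check{\mbx}_{l,k}\gets\sum_r h_{lr}\tilde{\mbx}_{r,k}$ \hfill (average)
\State $\hat{\T}_{l,k}\gets\supp(\check{\mbx}_{l,k},s)$
\State $\hat{\mbx}_{l,k}\gets(\check{\mbx}_{l,k})_{\hat{\T}_{l,k}}$ \hfill (prune)
\end{algorithmic}
\end{algorithm}

We study Algorithm~\ref{algo:DHTP} in the setting of \cite{ZMRC}.
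\begin{assumption}
$\mbH$ is right stochastic: $h_{lr}\ge0$ and $\sum_r h_{lr}=1$ for every $l$.
\end{assumption}
\begin{assumption}
The nodes know $s=|\T|\ge1$, and $\delta_{2s}<1$.
\end{assumption}
The last condition is implicit in \cite{ZMRC}, whose constants are otherwise undefined. Put
\[
\alpha=\sqrt{\frac{1+\delta_{2s}}{1-\delta_{2s}}},\qquad
\beta=\frac{2\sqrt{1+\delta_s}}{1-\delta_{2s}}.
\]
Each result of this section implies the result with the same number in \cite{ZMRC}. The arithmetic that compares the constants is in Appendix~\ref{app:constants}. We begin with the effect of a single iteration.

\begin{theorem}[Recurrence inequality]\label{thm:rec}
Let $\rho=\sqrt2\,\alpha\delta_{3s}$ and $\tau=\alpha\sqrt{2(1+\delta_{2s})}+\beta$. For all $l$ and all $k\ge1$,
\begin{equation}\label{eq:rec}
\|\mbx-\hat{\mbx}_{l,k}\|\le\sum_r h_{lr}\bigl(\rho\|\mbx-\hat{\mbx}_{r,k-1}\|+\tau\|\mbe_r\|\bigr).
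\end{equation}
Consequently, with $w_l=\sum_r h_{rl}$,
\[
\sum_l\|\mbx-\hat{\mbx}_{l,k}\|\le\rho\sum_l w_l\|\mbx-\hat{\mbx}_{l,k-1}\|+\tau\sum_l w_l\|\mbe_l\|.
\]
\end{theorem}

The next statement is the main theorem.

\begin{theorem}[Convergence in $s$ iterations]\label{thm:main}
Suppose that $\delta_{3s}\le1/3$ and $\epsilon\le\gamma_0x_s^*$, where $\gamma_0=(1-\sqrt8\,\delta_{3s})/5$. Then, for all $l$ and all $k\ge s$, we have $\hat{\T}_{l,k}=\T$, $\hat{\mbx}_{l,k}=\hat{\mbx}_{l,s}$, and
\begin{equation}\label{eq:error}
\|\mbx-\hat{\mbx}_{l,k}\|\le\frac{\sum_r h_{lr}\|\mbe_r\|}{\sqrt{1-\delta_s}}\le\frac{\epsilon}{\sqrt{1-\delta_s}}.
\end{equation}
\end{theorem}

This contains \cite[Theorem 2]{ZMRC}, because the constants there satisfy $c>1$ and $\gamma<\gamma_0$. As an illustration, let $\delta_s=\delta_{2s}=\delta_{3s}=0.2$. The earlier theorem allows noise up to about $0.044\,x_s^*$ and bounds the error by about $4.47\epsilon$ after about $4.2s$ iterations. Theorem~\ref{thm:main} allows $0.086\,x_s^*$ and gives $1.12\epsilon$ after $s$ iterations. Appendix~\ref{app:example} shows that $s$ iterations can be necessary.

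\begin{corollary}\label{cor:double}
If the hypotheses of Theorem~\ref{thm:main} hold and $\mbH$ is doubly stochastic, then for all $k\ge s$,
\[
\sum_l\|\mbx-\hat{\mbx}_{l,k}\|^2\le\frac{1}{1-\delta_s}\sum_l\|\mbe_l\|^2.
\]
\end{corollary}

Without any relation between $\epsilon$ and $x_s^*$, the error still falls to the noise level.

\begin{theorem}[Convergence to the noise level]\label{thm:snr}
Suppose that $\rho<1$, which holds whenever $\delta_{3s}\le0.44$. For all $l$ and every $k$ with $\rho^k\|\mbx\|\le\epsilon$,
\[
\|\mbx-\hat{\mbx}_{l,k}\|\le\Bigl(1+\frac{\tau}{1-\rho}\Bigr)\epsilon.
\]
\end{theorem}

In the example above, with $\|\mbx\|=100\epsilon$, this gives $8.1\epsilon$ after $5$ iterations, against about $13.7\epsilon$ after $9$ iterations in \cite{ZMRC}. All proofs are in Section~\ref{sec:proofs}.

\subsection{Similarities and differences between the two proofs}
\begin{enumerate}
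\item Both proofs start from Foucart's estimates for Steps 1 and 2, and both follow the part of $\mbx$ that Step 1 misses.
\item In \cite{ZMRC}, two capture lemmas (Lemmas 4 and 5 there) compare individual coordinates to decide when a block of large entries survives Step 1 and Step 4. We need neither lemma.
\item The proof in \cite{ZMRC} then refers to \cite[Theorem 6]{BFH} for the bands and for the summation of their waiting times. We use an induction that advances by one entry per iteration.
\item In \cite{ZMRC}, vector inequalities are unrolled through powers of $\mbH$. We use one scalar inequality between consecutive iterations.
\item In \cite{ZMRC}, pruning is charged a factor $2$ on the whole error. We charge it only for the part of $\check{\mbx}_{l,k}$ outside $\T$, which the least squares step keeps small. This is what makes halving possible. With no noise and $\delta_{2s}=\delta_{3s}=1/3$, the norm of the missed part contracts by $2/3<1/\sqrt2$. The factor $2$ would give $1$, and even the best general pruning factor $(1+\sqrt5)/2$ of \cite{SLjmlr} would give only $0.81$.
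\end{enumerate}

\section{Conclusion}
The finite convergence of DHTP rests on two facts: the missed energy halves, and a subset sum of $s$ nonnegative numbers cannot stay positive through $s$ halvings. The network enters only through convexity of the norm. Arguing in this way removes the band analysis and gives the exact worst-case number of iterations.

\section{Details of Theoretical Proofs}\label{sec:proofs}

\subsection{Useful Lemmas}\label{sec:lemmas}
We have $\mbg_l(\mbz)-\mbx=(\mbI-\mbA_l^{\top}\mbA_l)(\mbz-\mbx)+\mbA_l^{\top}\mbe_l$. So if $\cU$ contains both $\cR$ and the support of $\mbz-\mbx$, the definition of $\delta_n$ gives
\begin{equation}\label{eq:rip}
\|(\mbg_l(\mbz)-\mbx)_{\cR}\|\le\delta_{|\cU|}\|\mbz-\mbx\|+\sqrt{1+\delta_{|\cR|}}\,\|\mbe_l\|.
\end{equation}
For $k\ge1$ define
\[
m_{l,k}=\|\mbx_{\T\setminus\tilde{\T}_{l,k}}\|.
\]
Its square is the \emph{missed energy} of node $l$. The first lemma bounds $m_{l,k}$ by the previous error, and the second bounds the new error by the $m_{r,k}$.

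\begin{lemma}\label{lem:select}
$m_{l,k}\le\sqrt2\,\bigl(\delta_{3s}\|\mbx-\hat{\mbx}_{l,k-1}\|+\sqrt{1+\delta_{2s}}\,\|\mbe_l\|\bigr)$.
\end{lemma}
\begin{proof}
Write $\cS=\tilde{\T}_{l,k}$ and $\mbg=\mbg_l(\hat{\mbx}_{l,k-1})$. By the choice of $\cS$, $\|\mbg_{\T\setminus\cS}\|\le\|\mbg_{\cS\setminus\T}\|=\|(\mbg-\mbx)_{\cS\setminus\T}\|$. Hence
\[
m_{l,k}\le\|(\mbg-\mbx)_{\T\setminus\cS}\|+\|(\mbg-\mbx)_{\cS\setminus\T}\|\le\sqrt2\,\|(\mbg-\mbx)_{\cS\cup\T}\|.
\]
Apply \eqref{eq:rip} with $\cR=\cS\cup\T$. Since $\hat{\mbx}_{l,k-1}$ is $s$-sparse, we can take $|\cU|\le3s$.
\end{proof}

\begin{lemma}\label{lem:fit}
$\|\mbx-\hat{\mbx}_{l,k}\|\le\sum_r h_{lr}\bigl(\alpha m_{r,k}+\beta\|\mbe_r\|\bigr)$.
\end{lemma}
\begin{proof}
Let $a_r=\|\tilde{\mbx}_{r,k}-\mbx\|$ and $b_r=\|(\tilde{\mbx}_{r,k}-\mbx)_{\tilde{\T}_{r,k}}\|$. As $\tilde{\mbx}_{r,k}$ vanishes outside $\tilde{\T}_{r,k}$, we have $a_r^2-b_r^2=m_{r,k}^2$ and $\|(\tilde{\mbx}_{r,k})_{\T^c}\|\le b_r$. Pruning $\check{\mbx}_{l,k}$ to its $s$ largest entries moves it no farther than restricting it to $\T$. Therefore
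\[
\|\mbx-\hat{\mbx}_{l,k}\|\le\|\mbx-\check{\mbx}_{l,k}\|+\|(\check{\mbx}_{l,k})_{\T^c}\|\le\sum_r h_{lr}(a_r+b_r).
\]
By the normal equations of Step 2, $\mbg_r(\tilde{\mbx}_{r,k})$ equals $\tilde{\mbx}_{r,k}$ on $\tilde{\T}_{r,k}$. So \eqref{eq:rip}, with $\cR=\tilde{\T}_{r,k}$ and $\cU=\cR\cup\T$, gives
\begin{equation}\label{eq:ls}
b_r\le\delta_{2s}a_r+\sqrt{1+\delta_s}\,\|\mbe_r\|.
\end{equation}
With $p=a_r+b_r$, this rearranges to $p-\beta\|\mbe_r\|\le\alpha^2(a_r-b_r)$. Multiplying by $p$, we get $p\,(p-\beta\|\mbe_r\|)\le(\alpha m_{r,k})^2$. The smaller factor on the left is then at most $\alpha m_{r,k}$, that is, $a_r+b_r\le\alpha m_{r,k}+\beta\|\mbe_r\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rec}}
Inserting Lemma~\ref{lem:select} into Lemma~\ref{lem:fit} gives \eqref{eq:rec}. The second inequality is the sum of \eqref{eq:rec} over $l$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
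\emph{Halving.} Let $m_k=\max_l m_{l,k}$ for $k\ge1$, and $m_0=\|\mbx\|$. Since $\delta_{3s}\le1/3$, we have $\alpha\le\sqrt2$ and $\beta\le2\sqrt3$. Thus $\|\mbx-\hat{\mbx}_{l,k-1}\|\le\sqrt2\,m_{k-1}+2\sqrt3\,\epsilon$, by Lemma~\ref{lem:fit} if $k\ge2$ and trivially if $k=1$. Put $\theta=\sqrt8\,\delta_{3s}<1$. Lemma~\ref{lem:select} and the noise hypothesis $5\epsilon\le(1-\theta)x_s^*$ give
\begin{equation}\label{eq:half}
\sqrt2\,m_k\le\theta m_{k-1}+\tfrac{8}{\sqrt3}\,\epsilon\le\theta m_{k-1}+(1-\theta)x_s^*\le\max\{m_{k-1},x_s^*\}.
\end{equation}

\emph{Counting.} We claim that
\begin{equation}\label{eq:tail}
m_k^2\le t_k\triangleq\sum_{j>k}(x_j^*)^2\qquad\text{for }0\le k\le s.
\end{equation}
For $k=0$ this is an equality. Let $1\le k\le s$ and assume the claim for $k-1$. Since also $(x_s^*)^2\le t_{k-1}$, inequality \eqref{eq:half} gives
\[
2m_k^2\le t_{k-1}=(x_k^*)^2+t_k.
\]
Consider a node that attains $m_k$. If it misses none of the $k$ largest entries of $\mbx$, then $m_k^2\le t_k$. If it misses one of them, then $m_k^2\ge(x_k^*)^2$, and subtracting this from the last display again gives $m_k^2\le t_k$. This proves \eqref{eq:tail}, and so $m_s=0$. Moreover, $m_{k-1}=0$ implies $m_k<x_s^*$ by \eqref{eq:half}, which forces $m_k=0$. Hence $\tilde{\T}_{r,k}=\T$ for all $r$ and all $k\ge s$.

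\emph{The final estimate.} For $k\ge s$, the vector $\check{\mbx}_{l,k}-\mbx$ therefore equals $\sum_r h_{lr}\mbA_{r,\T}^{\dag}\mbe_r$ on $\T$ and is zero elsewhere. So $\check{\mbx}_{l,k}$ is $s$-sparse and independent of $k$, and $\hat{\mbx}_{l,k}=\check{\mbx}_{l,k}$. The bound $\|\mbA_{r,\T}^{\dag}\|\le1/\sqrt{1-\delta_s}$ gives \eqref{eq:error}. The right side of \eqref{eq:error} is less than $x_s^*$, so $\check{\mbx}_{l,k}$ has no zero entry in $\T$, and $\hat{\T}_{l,k}=\T$. \qed

\subsection{Proof of Corollary~\ref{cor:double}}
By \eqref{eq:error} and convexity of the square, $(1-\delta_s)\|\mbx-\hat{\mbx}_{l,k}\|^2\le\sum_r h_{lr}\|\mbe_r\|^2$. Sum over $l$ and use $\sum_l h_{lr}=1$. \qed

\subsection{Proof of Theorem~\ref{thm:snr}}
Let $E_k=\max_l\|\mbx-\hat{\mbx}_{l,k}\|$. Then $E_0=\|\mbx\|$, and $E_k\le\rho E_{k-1}+\tau\epsilon$ by \eqref{eq:rec}. Hence $E_k\le\rho^k\|\mbx\|+\tau\epsilon/(1-\rho)$. If $\delta_{3s}\le0.44$, then $\rho^2\le2(0.44)^2(1.44/0.56)<1$. \qed

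\begin{thebibliography}{99}
\bibitem{CMKT} S.~Chouvardas, G.~Mileounis, N.~Kalouptsidis, and S.~Theodoridis, ``Greedy sparsity-promoting algorithms for distributed learning,'' \emph{IEEE Trans. Signal Process.}, vol.~63, pp.~1419--1432, 2015.

\bibitem{Foucart} S.~Foucart, ``Hard thresholding pursuit: An algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.}, vol.~49, pp.~2543--2563, 2011.

\bibitem{ZMRC} A.~Zaki, P.~P. Mitra, L.~K. Rasmussen, and S.~Chatterjee, ``Estimate exchange over network is good for distributed hard thresholding pursuit,'' arXiv:1709.07731, 2017; \emph{Signal Process.}, vol.~156, pp.~1--11, 2019. Numbering, constants and comparisons here refer to the arXiv version.

\bibitem{NT} D.~Needell and J.~A. Tropp, ``CoSaMP: Iterative signal recovery from incomplete and inaccurate samples,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~26, pp.~301--321, 2009; arXiv:0803.2392.

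\bibitem{DM} W.~Dai and O.~Milenkovic, ``Subspace pursuit for compressive sensing signal reconstruction,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp.~2230--2249, 2009.

\bibitem{BFH} J.-L. Bouchot, S.~Foucart, and P.~Hitczenko, ``Hard thresholding pursuit algorithms: Number of iterations,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~41, pp.~412--435, 2016.

\bibitem{SC} S.~Satpathi and M.~Chakraborty, ``On the number of iterations for convergence of CoSaMP and subspace pursuit algorithms,'' arXiv:1404.4927, 2014.

\bibitem{SLicml} J.~Shen and P.~Li, ``On the iteration complexity of support recovery via hard thresholding pursuit,'' in \emph{Proc. ICML}, 2017.

\bibitem{MC} S.~Mukhopadhyay and M.~Chakraborty, ``Deterministic and randomized diffusion based iterative generalized hard thresholding (DiFIGHT) for distributed recovery of sparse signals,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, vol.~8, 2022; arXiv:1804.08265.

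\bibitem{SXL} C.-B. Song, S.-T. Xia, and X.-J. Liu, ``Improved analyses for SP and CoSaMP algorithms in terms of restricted isometry constants,'' arXiv:1309.6073, 2013.

\bibitem{GGJ} M.~X. Goemans, S.~Gupta, and P.~Jaillet, ``Discrete Newton's algorithm for parametric submodular function minimization,'' in \emph{Proc. IPCO}, 2017.

\bibitem{HM} D.~Hadzhi-Manich, ``On longest geometrically increasing sequences,'' Research Science Institute report, MIT, 2023.

\bibitem{USAMO} USA Mathematical Olympiad 1996, Problem 2. Solution by J.~Scholes, \url{https://mks.mff.cuni.cz/kalva/usa/usoln/usol962.html}.

\bibitem{SLjmlr} J.~Shen and P.~Li, ``A tight bound of hard thresholding,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2018; arXiv:1605.01656.
\end{thebibliography}

\appendices

\section{Comparison with the earlier constants}\label{app:constants}
This appendix is not used in the proofs above. It checks that our statements contain those of \cite{ZMRC}. Write $\delta=\delta_{3s}$. The auxiliary constants of \cite{ZMRC} are
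\begin{gather*}
c_1=\frac{\sqrt8\,\delta}{\sqrt{1-\delta_{2s}^2}},\qquad
c_2=\delta\sqrt{\frac{2(3-\delta^2)}{1-\delta^2}},\qquad
c_3=\frac{4\delta}{1-\delta^2},\qquad
d_1=\frac{2\sqrt2}{\sqrt{1-\delta_{2s}}}+\beta,\\
d_2=\sqrt2\,\delta\beta,\qquad
d_3=\sqrt{2(1+\delta_{2s})},\qquad
d_4=\frac{d_1}{\sqrt2}+\frac{2d_2}{\sqrt{1-\delta^2}},\qquad
d_5=\frac{c_3(d_2+d_3)}{1-c_1}+d_4.
\end{gather*}
The symbol $d_4$ also stands there for $d_1/\sqrt2+d_3$. We use only $d_4\ge d_1/\sqrt2$, which covers both readings.

\emph{Theorem 1} of \cite{ZMRC} is our summed recurrence with $c_1,d_1$ in place of $\rho,\tau$. From $\alpha\le2/\sqrt{1-\delta_{2s}^2}$ we get $\rho\le c_1$ and $\tau\le d_1$.

For the other results, $0<\delta<1/3$ (their iteration counts are undefined at $\delta=0$). Hence $\sqrt8\,\delta\le c_1<1$.

\emph{Theorem 2 and Corollary 1} of \cite{ZMRC} have the error constant $4/\sqrt{1-\delta}$, at least four times ours, and
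\[
c=\frac{\log(16c_3^2/c_1^4)}{\log(1/c_1^2)},\qquad \gamma=\frac{2\sqrt2-1}{4d_5}.
\]
Since $c_3\ge\sqrt2\,c_1$, we have $c>1$. Using also $d_2\ge c_1$, $d_3\ge\sqrt2$ and $d_4\ge2+\sqrt2$, we find
\[
(1-c_1)d_5\ge\sqrt2\,c_1(c_1+\sqrt2)+(1-c_1)(2+\sqrt2)=2+\sqrt2\,(1-c_1+c_1^2)>3.
\]
Thus $\gamma<(1-c_1)/6<\gamma_0$.

\emph{Theorem 3} of \cite{ZMRC} has the error constant $1+d_4+c_2d_1/(1-c_1)$ at iteration $k=\lceil\log(\|\mbx\|/\epsilon)/\log(1/c_1)\rceil$. This $k$ satisfies $\rho^k\|\mbx\|\le\epsilon$, because $\rho\le c_1$. From $d_3\le\beta/\sqrt2$ and $\beta\le2\alpha/\sqrt{1-\delta_{2s}}$ we get $\tau=\alpha d_3+\beta\le\alpha d_1/\sqrt2$. From $\alpha(1-\delta_{2s})\le1$ and $\alpha\le\sqrt2$ we get $\alpha-1+\rho\le(\sqrt2+2)\delta\le\sqrt{12}\,\delta\le\sqrt2\,c_2$. Therefore
\[
\frac{\tau}{1-\rho}\le\frac{d_1}{\sqrt2}\Bigl(1+\frac{\alpha-1+\rho}{1-\rho}\Bigr)\le d_4+\frac{c_2d_1}{1-c_1}.
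\]

\section{An instance that needs $s$ iterations}\label{app:example}
Let $\mathbf{B}$ be the adjacency matrix of $s$ disjoint stars, each with one center and $s$ leaves, so that $\|\mathbf{B}\|=\sqrt s$. Choose $0<\lambda<1/(3\sqrt s)$. Give every node the matrix $(\mbI+\lambda\mathbf{B})^{1/2}$ and no noise. Then $\delta_{3s}\le\lambda\sqrt s$, which can be arbitrarily small. Let $\mbx$ equal $\lambda^{2j}$ at the $j$th center and zero at all leaves.

Suppose that $k\le s$ and that every $\hat{\mbx}_{l,k-1}$ is the restriction of $\mbx$ to the first $k-1$ centers, as is true for $k=1$. Then $\mbg_l(\hat{\mbx}_{l,k-1})$ equals $\lambda^{2j}$ at the $j$th center. At the leaves of the $j$th star it equals $\lambda^{2j+1}$ if $j\ge k$, and zero otherwise. Step 1 thus selects the first $k$ centers and $s-k$ leaves of the $k$th star. Columns from different stars are orthogonal, so Step 2 returns the restriction of $\mbx$ to the first $k$ centers, and Steps 3--5 leave it unchanged. By induction, \eqref{eq:tail} holds with equality for every $k\le s$, and $\mbx$ is first reached at iteration $s$.

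\end{document}
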